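# When Does the Inverse Modified Differential Equation Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural ODE trained through a numerical solver approximates the inverse modified differential equation (IMDE) of that solver. The IMDE is a formal series $\sum_k h^kf_k$ in the step size, and existing analyses truncate it in the same way for all solvers. In this paper we determine the growth of its coefficients for every Runge–Kutta method. Exactly three rates occur: $C^k$, $(Ck/\log k)^k$ and $(Ck)^k$. The series converges for all analytic systems if and only if the solver consists of equal steps of a one-stage method. The intermediate rate occurs precisely for the other solvers that consist of equal steps of a method with a single quadrature node, such as the explicit midpoint rule. Both divergent rates are attained in dimension three. We also characterize the solvers for which training recovers the truncated IMDE up to the loss and a superexponentially small term $h^{\gamma/h}$.

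## 1 Introduction

Neural ODE (Chen et al., 2018) fit a vector field to data by passing it through a numerical solver. Zhu et al. (2022) identified the target of this procedure as the IMDE, the perturbed equation whose numerical solution formally equals the true flow. They remark that the defining series need not converge. They therefore truncate it, and bound the distance from the learned field to the truncation by a multiple of the learning loss plus a term of size $e^{-\gamma/h^{1/q}}$.

Their paper works out two examples, the Euler method and the explicit midpoint rule. The first series is the Taylor expansion of a difference quotient of the exact flow, so it converges for every analytic system. The second has no such description. This suggests a question: *for which solvers does the IMDE converge, and how fast does it diverge for the others?* The answer decides whether the series defines an actual vector field, and it governs the accuracy of truncation when it does not.

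We answer the question for all Runge–Kutta methods, explicit or implicit.

- The IMDE converges for every analytic system exactly when the solver consists of equal steps of a $\vartheta$-method. Among explicit solvers, only repeated Euler steps qualify.
- For every other solver, the coefficients grow in the worst case either like the Bell numbers or like factorials, up to geometric factors. An algebraic criterion separates the two cases. All methods of order at least three are in the factorial case.
- The term $e^{-\gamma/h^{1/q}}$ in the learning bound can be replaced by $h^{\gamma/h}$ exactly when the quadrature rule of the solver has one node.

### 1.1 Related Works

The series now called the IMDE was used by Chartier et al. (2007) to construct integrators of high order. After Zhu et al. (2022), its truncation was studied for unrolled implicit schemes, with remainder $e^{-\gamma/h^{1/q}}$ (Zhu et al., 2023), and for linear multistep methods, with remainder $e^{-\gamma/h^{2/5}}$ (Zhu, Wu & Tang, 2022). These are upper bounds only. Terakawa et al. (2021) and Lu & Tsai (2025) analyze learning on linear test equations, for which the series always converges. For the implicit midpoint rule, an exact target is known from the theory of generating functions (Feng, 1986; David & Méhats, 2023). The convergent case below is the same elementary observation. We know of no earlier converse, and of no earlier classification of the growth rates.

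For the usual modified equations, factorial upper bounds and remainders $e^{-\gamma/h}$ are classical (Benettin & Giorgilli, 1994; Hairer & Lubich, 1997; Reich, 1999). Our factorial upper bound is the expected analogue. The main contributions are the intermediate rate and the lower bounds. Growth like $(k/\log k)^k$ is familiar from difference equations of "level $1^+$", studied by Écalle and Immink (see Immink, 2011), although we use no result from that theory.

The proofs use the group structure of Runge–Kutta methods (Butcher, 1972), the standard reduction of tableaux (Hairer & Wanner, 1996, Section IV.12), and the composition formula for semiclassical symbols. Iterating an estimate over nested balls is borrowed from the proof of Theorem 3.1 of Zhu et al. (2022).

## 2 Preliminaries

Let $\phi_{t,f}$ be the flow of $\dot y=f(y)$ in dimension $D$. A Runge–Kutta method with real tableau $A=(a_{ij})$, $b=(b_i)$ is
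$$
v_i=x+h\sum_{j=1}^I a_{ij}f(v_j),\qquad \Phi_{h,f}(x)=x+h\sum_{i=1}^I b_if(v_i).
$$
Its nodes are $c_i=\sum_ja_{ij}$, and it is consistent if $\sum_ib_i=1$. Two methods are regarded as equal if their expansions in $h$ agree for every $f$ in every dimension. The stability function $R_\Phi$ is the rational function with $\Phi_{h,f}(x)=R_\Phi(h)x$ for $f(x)=x$.

We use the maximum norm on $\mathbb C^D$. The closed complex ball of radius $r$ is $\mathcal B(x,r)$, and $\|g\|_{\mathcal K}=\sup_{x\in\mathcal K}\|g(x)\|$.

The IMDE of a consistent method is the unique formal series
$$
f_h=f+hf_1+h^2f_2+\cdots\quad\text{with}\quad \Phi_{h,f_h}=\phi_{h,f}.
$$
Its truncation after the term $h^K$ is denoted by $f_h^K$.

We say that $\Phi$ *consists of $S$ equal steps of $\Psi$* if $\Psi$ is a consistent Runge–Kutta method and $\Phi_h=(\Psi_{h/S})^S$, where $S\ge1$. In this case uniqueness gives
$$
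f_k^{\Phi}=S^{-k}f_k^{\Psi}. \tag{1}
$$
Since compositions are again Runge–Kutta methods, $\Phi_h$ will denote the entire solver over one data step $h$.

## 3 Main Results

### 3.1 Three Types of Solvers

The quadrature rule of a method is encoded by
$$
\sigma(z)=\sum_i b_ie^{c_iz}.
$$
This function does not depend on the choice of tableau, as one sees by applying the method to $\dot t=1$, $\dot y=e^{t}$.

We call $\Phi$ a *one-node method* if $\sigma(z)=e^{\vartheta z}$ for some real $\vartheta$. Equivalently, the weights at the node $\vartheta$ sum to one, and those at any other node sum to zero. The simplest example is the *$\vartheta$-method*, which we always take in its one-stage form
$$
v=x+\vartheta hf(v),\qquad \Phi_{h,f}(x)=x+hf(v).
$$

**Definition 3.1.** A consistent Runge–Kutta method is of *type I* if it consists of equal steps of a $\vartheta$-method. It is of *type II* if it consists of equal steps of a one-node method and is not of type I. Otherwise it is of *type III*.

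We attach a rate $\omega_k$ to each type.

| Type | $\omega_k$ | Examples |
|---|---|---|
| I | $1$ | explicit Euler, implicit Euler, implicit midpoint |
| II | $k/\log(k+2)$ | explicit midpoint, unrolled implicit Euler or midpoint |
| III | $k$ | Heun, trapezoidal rule, RK4 |

### 3.2 Growth of the IMDE

**Theorem 3.2.** *Let $\Phi$ be a consistent Runge–Kutta method, and let $\omega_k$ be the rate of its type.*

*(a) If $f$ is analytic and bounded by $m$ on $\mathcal B(x_0,2r)$, then*
$$
\|f_k\|_{\mathcal B(x_0,r/2)}\le (C\omega_k)^k\qquad(k\ge1),
$$
*where $C$ depends only on $m$, $r$ and $\Phi$.*

*(b) If $\Phi$ is of type II or III, there is a real analytic vector field $f$ on $(-1,1)^3$ such that*
$$
\limsup_{k\to\infty}\frac{\|f_k(x)\|^{1/k}}{\omega_k}>0\qquad\text{for almost every }x\in(-1,1)^3 .
$$

*Proof.* See Appendix B.1 for (a), and Appendices B.3–B.6 for (b). ∎

**Corollary 3.3.** *The IMDE converges locally for every analytic $f$ if and only if $\Phi$ is of type I. An explicit method has this property if and only if it consists of equal Euler steps. Every method of order at least three is of type III.*

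*Proof.* The first claim follows from Theorem 3.2. For the second, the stability function of an explicit method is a polynomial, while that of a $\vartheta$-method has a pole unless $\vartheta=0$.

For the third, $S$ equal steps of a one-node method place weight $1/S$ at each of the nodes $(j+\vartheta)/S$, $0\le j<S$. Order two forces $\vartheta=1/2$. Then $\sum_ib_ic_i^2=\frac13-\frac1{12S^2}$, which excludes order three. ∎

The same description of the nodes shows that Heun's method and the trapezoidal rule are of type III.

### 3.3 Superexponential Accuracy of Training

Let $f_\theta$ be the learned field. Following Zhu et al. (2022), we measure the loss by
$$
\mathcal L=\|\Phi_{h,f_\theta}-\phi_{h,f}\|_{\mathcal B(x_0,r)}/h .
$$

**Theorem 3.4.** *Let $f$ and $f_\theta$ be analytic and bounded by $m$ on $\mathcal B(x_0,2r)$. There are $\gamma,h_0,C>0$ and integers $K=K(h)$, depending only on $m$, $r$ and $\Phi$, such that the following hold for $0<h<h_0$.*

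*(a) If $\Phi$ is of type I or II, then*
$$
\|\Phi_{h,f_h^K}-\phi_{h,f}\|_{\mathcal B(x_0,r/4)}\le h^{1+\gamma/h}.
$$

*(b) If $\Phi$ is a one-node method, then*
$$
\|f_\theta(x_0)-f_h^K(x_0)\|\le C\mathcal L+h^{\gamma/h}.
$$

*Statement (b) fails for every consistent method that is not one-node, whatever $K$ is chosen.*

*Proof.* See Appendix B.2. ∎

### 3.4 Discussion on the Three Types

**Example 3.5 (Origin of the logarithm).** Apply the explicit midpoint rule to $\dot t=1$, $\dot y=y+\varphi(t)$. The IMDE is $(1,\lambda y+u(t))$, where $1+h\lambda+h^2\lambda^2/2=e^h$ and
$$
u(t+h/2)+\frac{h\lambda}{2}u(t)=\frac1h\int_0^he^{h-s}\varphi(t+s)\,ds .
$$
The leading part on the left is a shift, which is invertible at every frequency. The full operator annihilates $e^{zt/h}$ only when $e^{z/2}=-h\lambda/2$. The first lost frequency $|z|/h$ is therefore about $2\log(1/h)/h$, rather than of order $1/h$.

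For $\varphi=0$, a real combination of these modes with amplitude $h^{C/h}$ is bounded on a fixed ball and leaves the loss at zero. So the form of the remainder in Theorem 3.4(b) is optimal for this solver.

**Example 3.6 (Unrolling).** Solve the stage equation of a $\vartheta$-method, $\vartheta\ne0$, by $n$ fixed-point iterations starting from $x$, as in Zhu et al. (2023). For $n\ge1$ the result is a one-node method. It is not the $\vartheta$-method, since its stability function is a polynomial. Thus the IMDE converges for $n=0$ and for the exactly solved scheme, but every finite $n\ge1$ gives type II.

**Example 3.7 (The quadrature rule does not determine the type).** Take half a step of the explicit midpoint rule, followed by half a step of the implicit one. The quadrature rule is that of two implicit midpoint steps, which is a method of type I. If the composite were of type I or II, it would have $S=2$ and its stability function would be a square. But that function is $(1+z/2+z^2/8)(4+z)/(4-z)$. The composite is therefore of type III, although neither factor is.

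## 4 Conclusion and Limitations

The worst-case growth of the IMDE of a Runge–Kutta solver is geometric, of Bell type, or factorial. Convergence characterizes repeated one-stage methods. The Euler method, the explicit midpoint rule and RK4, which are the three solvers in the experiments of Zhu et al. (2022), represent the three types.

Theorem 3.2(b) extends to all $D\ge3$ by adding trivial equations. We do not decide whether the classification changes when only $D=1$ or $D=2$ is allowed. The divergent example comes from the uniform boundedness principle and is not explicit. Theorem 3.4 retains the assumption that the loss is controlled on a complex ball, and it does not address how training reaches a small loss.

## A Calculation of the IMDE of a Test Problem

### A.1 The Test Problem

Write $x=(t,w)$, and let $G(w)$ and $\Lambda(x)$ be real polynomials. The lower bounds use the system
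$$
\dot t=1,\qquad \dot w=G(w),\qquad \dot y=\Lambda(x)y+\varphi(x). \tag{2}
$$
The forcing $\varphi$ ranges over the Banach space $X$ of real power series $\sum\varphi_\alpha x^\alpha$ with norm $\sum|\varphi_\alpha|<\infty$.

Let $\phi_s$ be the flow of the first two equations. Their IMDE is $(1,G_h)$. Let $V_i(x)$ be the stages of the method applied to $(1,G_h)$. The first component of $V_i$ is $t+c_ih$, and we denote the second by $V_i^w$.

We seek the third component of the IMDE in the form $\Lambda_h(x)y+u_h(x)$. Define the row vectors
$$
\mathcal W(\mu)=b^{\top}(\mathrm{Id}-\operatorname{diag}(\mu)A)^{-1},\qquad
W=\mathcal W\big(h\Lambda_h(V_1),\dots,h\Lambda_h(V_I)\big).
$$
Solving the linear stage equations shows that one step sends $y$ to
$$
y+h\sum_iW_i\big(\Lambda_h(V_i)y+u_h(V_i)\big).
$$
We compare this with the exact flow. The coefficient of $y$ determines $\Lambda_h=\Lambda+O(h)$ recursively, with polynomial coefficients independent of $\varphi$. The remaining terms give $Lu_h=Q\varphi$, where
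$$
Lu=\sum_iW_i\,u\circ V_i,\qquad
Q\varphi=\int_0^1\exp\Big(\int_{\tau h}^h\Lambda\circ\phi_s\,ds\Big)\,\varphi\circ\phi_{\tau h}\,d\tau .
$$
Compositions are expanded in powers of $h$. Both operators equal the identity at $h=0$. By uniqueness of the IMDE, $u_h=P\varphi$ with $P=L^{-1}Q$.

### A.2 Symbols

The operator $P$ has the form
$$
P=\sum_kh^kP_k,\qquad P_k=\sum_{|\alpha|\le k}P_{k,\alpha}(x)\partial^\alpha,
$$
with polynomial coefficients, and so do $L$ and $Q$. Its *symbol* is obtained by replacing $h\partial$ with $\eta=(z,\xi)$:
$$
p=\sum_nh^np_n,\qquad p_n(x,\eta)=\sum_\alpha P_{n+|\alpha|,\alpha}(x)\eta^\alpha .
$$
At this point each $p_n$ is only a formal series in $\eta$. The symbols of $L$ and $Q$ are
$$
\ell=\sum_iW_ie^{\eta\cdot(V_i-x)/h},\qquad
q=\int_0^1\exp\Big(\int_{\tau h}^h\Lambda(\phi_sx)\,ds+\eta\cdot\frac{\phi_{\tau h}x-x}{h}\Big)d\tau .
$$
Their coefficients in $h$ are entire. By Leibniz's rule, $LP=Q$ becomes
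$$
q=\sum_\alpha\frac{h^{|\alpha|}}{\alpha!}\,\partial_\eta^\alpha\ell\;\partial_x^\alpha p
=\sum_iW_i\,e^{\eta\cdot(V_i-x)/h}\,p(V_i,\eta,h). \tag{3}
$$
Each power of $h$ in (3) involves finitely many terms.

## B Proofs

### B.1 Proof of Theorem 3.2(a)

Write $\|\cdot\|_s$ for the supremum over $\mathcal B(x_0,s)$. Put $\vartheta=\sum_ib_ic_i$, which is the node if $\Phi$ is a one-node method. The IMDE is a formal fixed point of
$$
\mathcal Tg=g+h^{-1}(\phi_{h,f}-\Phi_{h,g})\circ\phi_{-\vartheta h,f}.
$$

**Lemma B.1.** *For every $M>0$ there are $\beta,\rho_0,C_0>0$ with the following property. Let $h\in\mathbb C$, $|h|\le\rho\le\rho_0$ and $\beta\rho\le s\le r$. If $g,\hat g$ are analytic with $\|g-f\|_s,\|\hat g-f\|_s\le M\rho$, then*
$$
\|\mathcal Tg-\mathcal T\hat g\|_{s-\beta\rho}\le\lambda\|g-\hat g\|_s
$$
*with $\lambda=1/2$. For a one-node method this holds with $\lambda=\min(1/2,C_0\rho)$.*

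*Proof.* Assume $\beta\ge2$ and $M\rho_0\le m$. The constants $C$ below do not depend on $\beta$. Let $u=g-\hat g$ and $y\in\mathcal B(x_0,s-\beta\rho)$. On $\mathcal B(y,\beta\rho/2)$, Cauchy's estimate gives
$$
\|g'\|,\|\hat g'\|\le m/r+M,\qquad \|u'\|\le 2\|u\|_s/(\beta\rho).
$$

Put $x=\phi_{-\vartheta h,f}(y)$ and $x_i=\phi_{(c_i-\vartheta)h,f}(y)$. For large $\beta$ and small $\rho_0$, the stage equations for $g$ and $\hat g$ at $x$ are contractions in this ball. Call their solutions $v_i$ and $\hat v_i$. All these points lie within $C\rho$ of $y$.

Both $v_i$ and $x_i$ equal $x+c_ihf(x)+O(\rho^2)$, so $\|v_i-x_i\|\le C\rho^2$. Subtracting the stage equations gives $\|v_i-\hat v_i\|\le C\rho\|u\|_s$. Now
$$
(\mathcal Tg-\mathcal T\hat g)(y)=\sum_ib_i\big[u(y)-u(x_i)\big]+\sum_ib_i\big[u(x_i)-u(v_i)\big]+\sum_ib_i\big[\hat g(\hat v_i)-\hat g(v_i)\big].
$$
The last two sums have norm at most $C\rho\|u\|_s$. The first has norm at most $C\|u\|_s/\beta$, and it vanishes for a one-node method. Choose $\beta$ large and then $\rho_0$ small. ∎

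Let $g_0=f$ and $g_{n+1}=\mathcal Tg_n$. By consistency, $\|g_1-g_0\|_r\le M_0|h|$ for small $h$. Lemma B.1 with $M=2M_0$ gives, by induction,
$$
\|g_{n+1}-g_n\|_{r-n\beta\rho}\le M_0\rho\lambda^n,\qquad \|g_{n+1}-f\|_{r-n\beta\rho}\le M\rho,
$$
for $|h|\le\rho\le\rho_0$ and $n\beta\rho\le r/2$. The iterates are analytic in $h$.

Since $\sum_i b_i=1$, applying $\mathcal T$ raises the order in $h$ of a difference by one. Thus $g_k=f_h+O(h^{k+1})$, and $f_k$ is the coefficient of $h^k$ in $\sum_{j=1}^k(g_j-g_{j-1})$. Apply Cauchy's estimate to the $j$-th term with $\rho=\rho_1/j$, where $\rho_1$ is small and fixed. This gives
$$
\|f_k\|_{r/2}\le M_0\rho_1^{1-k}\sum_{j=1}^kj^{k-1}\lambda_j^{\,j-1},
$$
where $\lambda_j\le1/2$ is the corresponding value of $\lambda$. Hence $\|f_k\|_{r/2}\le(Ck)^k$ for every method.

For a one-node method, $\lambda_j\le1/j$. Using $j^k\le k!\,s^{-k}e^{js}$ with $s=\log(k+2)$, we get
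$$
\sum_{j=1}^kj^{k-j}\le\sum_{j\ge0}\frac{j^k}{j!}\le\frac{k!\,e^{k+2}}{\log^k(k+2)} .
$$
The middle expression is $e$ times the $k$-th Bell number. Together with (1), this settles type II.

For the $\vartheta$-method, put $v_h=(1-\vartheta)\,\mathrm{id}+\vartheta\phi_{h,f}$. For small $|h|$, the field $h^{-1}(\phi_{h,f}-\mathrm{id})\circ v_h^{-1}$ is analytic in $h$ and bounded by $m$ on $\mathcal B(x_0,r/2)$. Its stage map is $v_h$ and its numerical flow is $\phi_{h,f}$. So its Taylor series is the IMDE. Cauchy's estimate and (1) settle type I. ∎

### B.2 Proof of Theorem 3.4

(a) For both types, Theorem 3.2(a) holds with the increasing sequence $\omega_k=k/\log(k+2)$. Hence, for small $c>0$ and complex $|h|\le c/\omega_K$,
$$
\|f_h^K-f\|_{r/2}\le C|h|\sum_{k\ge1}\omega_k2^{1-k}\le C'|h| . \tag{4}
$$
On this disc, $h^{-1}(\Phi_{h,f_h^K}-\phi_{h,f})$ is analytic and bounded on $\mathcal B(x_0,r/4)$, uniformly in $K$. It is $O(h^{K+1})$ at the origin.

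For given $h>0$, let $K$ be the largest integer with $eh\le c/\omega_K$. By Schwarz's lemma the quotient is at most $Ce^{-K}$. Maximality of $K$ gives $K\ge c'h^{-1}\log(1/h)$, which proves (a).

(b) Let $u=f_\theta-f_h^K$. Consistency gives $\|f_\theta-f\|_r\le\mathcal L+Ch$. If $\mathcal L>h$, the claim follows from this and (4).

Otherwise Lemma B.1 applies to $f_\theta$ and $f_h^K$ with $\rho=h$. The loss bounds $\mathcal Tf_\theta-f_\theta$, and (a) bounds $\mathcal Tf_h^K-f_h^K$. Therefore
$$
\|u\|_{s-\beta h}\le\mathcal L+h^{\gamma/h}+C_0h\|u\|_s\qquad(\beta h\le s\le r/4).
$$
Iterating $\lfloor r/(4\beta h)\rfloor$ times and decreasing $\gamma$ proves (b).

For the converse we use the following fact, which is needed again later.

> **(Z)** A finite sum of at least two exponentials, with distinct exponents and nonzero coefficients, has a complex zero.

Otherwise Hadamard's theorem would make the sum a single exponential, contradicting linear independence.

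If $\Phi$ is not one-node, (Z) gives $z_0$ with $\sigma(z_0)=\sigma(\bar z_0)=0$. Take $x_0=0$, $f=(1,0)$ and
$$
f_\theta(t,y)=\Big(1,\ \tfrac12e^{-2r|z_0|/h}\big(e^{z_0t/h}+e^{\bar z_0t/h}\big)\Big).
$$
Both fields are bounded by $1$ on $\mathcal B(0,2r)$. Moreover $\mathcal L=0$, and $f_h^K=f$ for all $K$. The error at the origin is $e^{-2r|z_0|/h}$, which exceeds $h^{\gamma/h}$ for small $h$. ∎

### B.3 Properties of Runge–Kutta Methods

Runge–Kutta methods, consistent or not, form a group under composition (Butcher, 1972). The inverse of $(a_{ij},b_j)$ is $(a_{ij}-b_j,-b_j)$. Each stage map $x\mapsto v_i$ is itself a Runge–Kutta method.

Call a consistent method *primitive* if it does not consist of $S\ge2$ equal steps of any method. If $\Phi_h=(\Psi_{h/S})^S$, then $R_\Phi(z)=R_\Psi(z/S)^S$, so $S\le\deg R_\Phi$. Taking $S$ maximal shows that every consistent method consists of equal steps of a primitive one.

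Let $\mathbb K=\mathbb R((h))$ be the field of formal Laurent series. We use the following observation twice.

> **(L)** Let $T[g]=\sum_kh^kT_k[g]$, where each $T_k$ is a polynomial in finitely many Taylor coefficients of $g$ at $0$. If $T\not\equiv0$, there is a polynomial $g$ such that $T[\tilde g]\ne0$ for every series $\tilde g=g+O(h)$.

To see this, take the least $k$ with $T_k\not\equiv0$, and choose $g$ with $T_k[g]\neq0$.

**Lemma B.2.** *Let $G_h$ denote the IMDE of $G$ for a fixed consistent method. If two Runge–Kutta methods satisfy $\Theta_{h,G_h}(0)=\Theta'_{h,G_h}(0)$ for all real polynomials $G$ in one variable, then $\Theta=\Theta'$.*

*Proof.* By (L), $\Theta_{h,G}(0)=\Theta'_{h,G}(0)$ for all $G$. Realize both methods as stages of one tableau $A$, of size $n$. Let $v[G]\in\mathbb K^n$ be its stage vector at $0$. Write $i\sim j$ if $v_i[G]=v_j[G]$ for all $G$. Let $\mathcal E\subset\mathbb K^n$ be the space of vectors that are constant on the classes of this relation.

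Choose $G$ so that $v=v[G]$ takes different values on different classes. This is possible because a finite product of nonzero polynomials in the coefficients of $G$ is nonzero.

Let $v_B\in\mathcal E$ be the derivative of $v[G]$ in the direction of a polynomial $B$. Put $k_B=G'(v)v_B+B(v)\in\mathcal E$, with componentwise operations. Differentiating the stage equations gives
$$
hAk_B=v_B\in\mathcal E,\qquad \big(\mathrm{Id}-h\operatorname{diag}(G'(v))A\big)k_B=B(v).
$$
By Vandermonde's determinant, the vectors $B(v)$ span $\mathcal E$ over $\mathbb K$. Comparing dimensions shows that the $k_B$ also span $\mathcal E$. Thus $A\mathcal E\subset\mathcal E$.

For any vector field in any dimension, the fixed-point iteration for the stages therefore stays constant on each class. Hence $\Theta=\Theta'$. ∎

From now on we use a tableau with the fewest possible stages. Its stage maps are pairwise different, since two equal stages can be merged. With the notation of Appendix A, put $\chi_i=V_i\circ\phi_{-c_ih}$. This formal map leaves the coordinate $t$ unchanged.

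**Lemma B.3.** *The polynomial $G$ in (2) can be chosen so that:*

*(i) $V_i(0)\ne V_j(0)$ for $i\ne j$;*

*(ii) if $\Phi$ is primitive, then $\chi_i(0)\ne\chi_j(0)$ whenever $c_i-c_j\notin\mathbb Z$.*

*Proof.* As above, it suffices to satisfy each of these finitely many conditions separately. For (i), this is Lemma B.2.

For (ii), suppose that $\chi_i(0)=\chi_j(0)$ for all $G$. Translating $G$ shows that $\chi_i=\chi_j$ everywhere. The Runge–Kutta method $\Theta=v_j^{-1}\circ v_i$ then satisfies
$$
\Theta_{h,G_h}=\phi_{\tau h,G}\quad\text{for all }G,\qquad \tau=c_i-c_j .
$$
For $G(w)=w$ we have $hG_h(w)=\zeta w$ with $\zeta=h+O(h^2)$. So $R_\Phi(\zeta)=e^h$ and $R_\Theta(\zeta)=e^{\tau h}$. It follows that $R_\Theta'/R_\Theta=\tau R_\Phi'/R_\Phi$ as rational functions. Taking residues at a zero or pole of $R_\Phi$ shows that $\tau$ is rational.

Write $\tau=n/S$ in lowest terms, and choose integers with $n_1n+n_2S=1$. The method $\Xi=\Theta^{n_1}\circ\Phi^{n_2}$ satisfies $\Xi_{h,G_h}=\phi_{h/S,G}$ for all $G$. Its weights therefore sum to $1/S$, and Lemma B.2 gives $\Xi^S=\Phi$. So $\Phi$ consists of $S$ equal steps of the method whose tableau is $S$ times that of $\Xi$. Primitivity forces $S=1$, that is, $\tau\in\mathbb Z$. ∎

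### B.4 Estimation of the Symbol

Let $U=\mathcal B(0,1/2)\subset\mathbb C^2$ and $|\eta|=|z|+|\xi|$.

**Lemma B.4.** *Suppose that Theorem 3.2(b) fails for a method of type II or III. Then, for all polynomials $G,\Lambda$, every $p_n$ converges locally uniformly on $U\times\mathbb C^2$. Moreover, for every $\varepsilon>0$,*
$$
|p_n(x,\eta)|\le C_\varepsilon\sum_{k\ge n}k^n\Big(\frac{\varepsilon\,\omega_k\max(1,|\eta|)}{k}\Big)^k\qquad(n\ge0,\ x\in U), \tag{5}
$$
*where the term $k=0$ is read as $1$.*

*Proof.* We use two known facts.

1. Consider subharmonic functions on a domain that are locally uniformly bounded above. Such a sequence either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ (Hörmander, 1990, Theorem 4.1.9).
2. A plurisubharmonic function on a domain in $\mathbb C^D$ that is not identically $-\infty$ is finite at almost every real point (Sadullaev, 1976).

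Fix $\varphi\in X$ and let $f$ be the field (2). The functions $s_k=k^{-1}\log\|f_k\|-\log\omega_k$ are plurisubharmonic on the open unit polydisc. Since (b) fails, $s_k\to-\infty$ on a real set of positive measure. By Egorov's theorem, the convergence is uniform on a compact real set $Z$ of positive measure.

Take a smaller polydisc $\Omega$ containing $Z$ and $U\times\{0\}$. By Theorem 3.2(a), we may subtract a constant so that $s_k\le0$ on $\Omega$. Suppose a subsequence converges in $L^1_{\rm loc}(\Omega)$. Thin it out so that $s_{k_j}\le-2^j$ on $Z$. Then $\sum_j2^{-j}s_{k_j}$ is plurisubharmonic, locally integrable, and equal to $-\infty$ on $Z$. This contradicts the second fact.

By the first fact, $s_k\to-\infty$ uniformly on $U\times\{0\}$. There the third component of $f_k$ is $P_k\varphi$. As $\varphi$ was arbitrary, the uniform boundedness principle gives
$$
\|P_k\varphi\|_U\le C_\varepsilon(\varepsilon\omega_k)^k\|\varphi\|_X .
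$$
Apply this to the real and imaginary parts, taken coefficientwise, of $(x-x')^\alpha$, where $x'\in U$ and $|\alpha|\le k$. Evaluating at $x'$ yields
$$
\alpha!\,|P_{k,\alpha}(x')|\le2C_\varepsilon(2\varepsilon\omega_k)^k .
$$
Finally,
$$
\sum_{|\alpha|=k-n}\frac{|\eta^\alpha|}{\alpha!}=\frac{|\eta|^{k-n}}{(k-n)!}\le e^kk^{n-k}\max(1,|\eta|)^k .
$$
Renaming $\varepsilon$ gives (5). Since $\omega_k\le k$ and $\varepsilon$ is arbitrary, the series for $p_n$ converges for all $\eta$. ∎

Under the hypothesis of Lemma B.4, identity (3) therefore holds for every $\eta\in\mathbb C^2$, at each order in $h$. We now derive a contradiction for each type.

### B.5 Proof of Theorem 3.2(b) for Type III

Suppose the statement fails. Write $\Phi$ as equal steps of a primitive method, which is again of type III. By (1), we may replace $\Phi$ with this method. Choose $G$ by Lemma B.3 and take $\Lambda=0$, so that $W_i=b_i$.

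By (Z), $\sigma$ has a zero $z_0$. At order $h^0$ and $\xi=0$, identity (3) reads
$$
\sigma(z)\,p_0\big(x,(z,0)\big)=(e^z-1)/z .
$$
Hence $z_0\in2\pi\mathrm i\mathbb Z\setminus\{0\}$. The zeros on the right are simple, so $p_0(x,\eta_0)$ is a nonzero constant for $\eta_0=(z_0,0)$.

Choose $t_0>0$ so that $\phi_t(0)\in(-\frac12,\frac12)^2$ for $|t|\le t_0$. Let $\mathcal A$ be the space of smooth complex functions on this square that vanish for $|t|\ge t_0$. Expand the three symbols about $\eta_0$, and replace $\eta-\eta_0$ with $h\partial$. This gives operators $L^\sharp,P^\sharp,Q^\sharp$ on $\mathcal A[[h]]$, where
$$
L^\sharp u=\sum_ib_ie^{c_iz_0}\,u\circ V_i,\qquad Q^\sharp u=\int_0^1e^{\tau z_0}\,u\circ\phi_{\tau h}\,d\tau .
$$
Identity (3) says that $L^\sharp P^\sharp=Q^\sharp$. The operator $P^\sharp$ is a nonzero constant plus $O(h)$, so it is invertible. Thus $L^\sharp$ and $Q^\sharp$ have the same range.

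Define, coefficientwise in $h$,
$$
\mathcal I(u)=\int_{-t_0}^{t_0}u(\phi_t(0))\,dt .
$$
Derivatives along the orbit integrate to zero, so $\mathcal I(u\circ\phi_{sh})=\mathcal I(u)$ for all real $s$. Since $\int_0^1e^{\tau z_0}d\tau=0$, the functional $\mathcal I$ vanishes on the range of $Q^\sharp$, and hence on that of $L^\sharp$. Using $V_i=\chi_i\circ\phi_{c_ih}$, we obtain
$$
\sum_ib_ie^{c_iz_0}\,\mathcal I(u\circ\chi_i)=0\qquad(u\in\mathcal A).
$$

Take $u=\psi(t)w^n$, where $\psi$ is an arbitrary test function on $(-t_0,t_0)$. Since $\chi_i$ preserves $t$, the factor multiplying $\psi$ in the integral vanishes identically. At $t=0$ this gives
$$
\sum_ib_ie^{c_iz_0}\,\chi_i^w(0)^n=0\qquad(n\ge0).
$$

Group the indices by the value of $\chi_i(0)$. By Vandermonde's determinant over $\mathbb C((h))$, the sum of $b_ie^{c_iz_0}$ over each group is zero. By Lemma B.3(ii), the nodes in a group differ by integers, so $e^{c_iz_0}$ is constant on the group. The weights in each group therefore sum to zero. This contradicts $\sum_ib_i=1$. ∎

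### B.6 Proof of Theorem 3.2(b) for Type II

Suppose the statement fails. By (1), we may assume that $\Phi$ is a one-node method with node $\vartheta$, and that it is not the $\vartheta$-method. Choose $G$ by Lemma B.3.

The plan is to locate an approximate zero of $\ell$ at $|z|\asymp\log(1/h)$, and to show that (5) leaves $p$ too small to satisfy (3) there.

**Step 1: choice of $\Lambda$.** Some node $c_j$ differs from $\vartheta$. Otherwise all stages would equal the solution of $v=x+\vartheta hf(v)$.

There is a chain $i_0,\dots,i_l=j$ with $b_{i_0}a_{i_0i_1}\cdots a_{i_{l-1}i_l}\ne0$, since stages not reached by any such chain can be deleted. Take a shortest one. In any shortest chain, $i_n$ has distance exactly $n$ from the support of $b$. So such a chain is determined by its set of members. The monomial $\mu_{i_0}\cdots\mu_{i_{l-1}}$ therefore has a nonzero coefficient in the Neumann series of $\mathcal W_j(\mu)$. Thus $\mathcal W_j$ is a nonzero rational function.

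As $\Lambda$ ranges over the real polynomials, the vectors $(h\Lambda(V_i(0)))_i$ form a real vector space. By Lemma B.3(i) and interpolation, this space spans $\mathbb K^I$ over $\mathbb K$. Hence the numerator of $\mathcal W_j$ does not vanish identically on it. By (L), we can fix $\Lambda$ so that $W_j\ne0$ at $x=0$.

**Step 2: the critical frequency.** Collect the terms of $\ell$ by their nodes:
$$
\ell=\sum_ce^{cz}\ell_c,\qquad \ell_c(x,\xi,h)=\sum_{i:\,c_i=c}W_i\,e^{\xi(V_i^w-w)/h}.
$$
If $\ell_c\ne0$, write $\ell_c=h^{\nu_c}\big(\ell_c^*(x,\xi)+O(h)\big)$ with $\ell_c^*\not\equiv0$. Otherwise put $\nu_c=\infty$.

The one-node property gives $\nu_\vartheta=0$, $\ell_\vartheta^*=e^{\vartheta\xi G(w)}$, and $\nu_c\ge1$ for $c\ne\vartheta$. Also $\nu_{c_j}<\infty$. Indeed, at $x=0$ the exponents in $\ell_{c_j}$ are distinct and $W_j\ne0$, so Vandermonde's determinant gives a nonzero Taylor coefficient in $\xi$.

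Let $c_*\ne\vartheta$ minimize $\nu_c/|c-\vartheta|$, and put $\kappa=\nu_{c_*}/(c_*-\vartheta)\ne0$. Then $\nu_c\ge\kappa(c-\vartheta)$ for all nodes, with equality at $\vartheta$ and at $c_*$. Define
$$
H(x,\zeta,\xi)=\sum_{c:\ \nu_c=\kappa(c-\vartheta)}e^{c\zeta}\,\ell_c^*(x,\xi).
$$

Choose $x_*$ and $\xi_*$ with $\|x_*\|<1/8$ and $\ell^*_{c_*}(x_*,\xi_*)\ne0$. By (Z), there is $\zeta_*$ with
$$
H(x_*,\zeta_*,\xi_*)=0 .
$$
This zero is isolated in $\zeta$. Fix $\varrho>0$ and $0<r_0<1/16$ so that $H(x,\zeta,\xi_*)\ne0$ whenever $\|x-x_*\|\le2r_0$ and $|\zeta-\zeta_*|=\varrho$.

**Step 3: truncation.** Let $N\to\infty$, and set
$$
z_N=6\kappa\log N,\qquad \eta=(z_N+\zeta,\xi).
$$
All estimates below are uniform for $x\in\mathcal B(0,1/4)$ and for $(\zeta,\xi)$ in a fixed compact set.

For large $N$ we have $|\eta|\le C_1\log N$, where $C_1=6|\kappa|+1$. Take $\varepsilon=1/(eC_1)$ in (5). The $k$-th power there is at most $e^{-k}$ for $k\ge N$, and at most $e^{-k}(\log N)^N$ for $k<N$. Therefore
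$$
\|p_n(\cdot,\eta)\|_U\le C(\log N)^N\sum_{k\ge0}(1+k^N)e^{-k}\le N^{2N}\qquad(n\le N). \tag{6}
$$

Let $p^N=\sum_{n\le N}h^np_n$. Define $V_i^N,W_i^N,\ell^N,\ell_c^N$ by using the truncations $G_h^N,\Lambda_h^N$ in place of $G_h,\Lambda_h$.

Apply Theorem 3.2(a) to (2) with $\varphi=0$. It shows that these functions are analytic for $|h|\le c_0/N$, with $c_0>0$ fixed. On that disc, $(V_i^N-x)/h$ and $W_i^N$ are bounded uniformly in $N$. These two functions agree with their formal counterparts modulo $h^{N+1}$. By (3), the function
$$
\mathcal R=\sum_iW_i^Ne^{\eta\cdot(V_i^N-x)/h}\,p^N(V_i^N,\eta,h)-q(x,\eta,h)
$$
is $O(h^{N+1})$ at $h=0$. By (6), it is bounded by $N^{3N}$ on the disc.

From now on put $h=N^{-6}$, so that $e^{z_N}=h^{-\kappa}$. Schwarz's lemma gives
$$
|\mathcal R|\le N^{3N}(N^{-5}/c_0)^{N+1}\le N^{-N}. \tag{7}
$$

**Step 4: two limits.** For fixed $d$, Cauchy's estimate shows that $\ell_c^N$ differs from the degree-$d$ Taylor polynomial of $\ell_c$ in $h$ by
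$$
O\big((Nh)^{d+1}\big)=O\big(h^{5(d+1)/6}\big).
$$
Since $d$ is arbitrary, $\ell_c^N=h^{\nu_c}(\ell_c^*+o(1))$ when $\nu_c<\infty$. When $\nu_c=\infty$, it is smaller than every power of $h$. Hence
$$
e^{-\vartheta z_N}\ell^N=\sum_ch^{-\kappa(c-\vartheta)}e^{c\zeta}\ell_c^N\longrightarrow H . \tag{8}
$$
The convergence is locally uniform, so the derivatives in $(\zeta,\xi)$ converge as well.

Next let $E_N=\int_0^1e^{\tau z_N}d\tau$, and note that $E_N^{-1}=O(\log N)$. The probability measures $E_N^{-1}e^{\tau z_N}d\tau$ concentrate at $1$ if $\kappa>0$, and at $0$ if $\kappa<0$. Therefore
$$
q/E_N\longrightarrow q_\infty=\begin{cases}e^{\zeta+\xi G(w)},&\kappa>0,\\ 1,&\kappa<0.\end{cases} \tag{9}
$$
In both cases $q_\infty$ has no zeros.

**Step 5: the contradiction.** Fix $\xi=\xi_*$, and put
$$
\psi_N(x,\zeta)=e^{\vartheta z_N}p^N(x,\eta,h)/E_N,\qquad
M_N(s)=\max_{\|x-x_*\|\le s,\ |\zeta-\zeta_*|\le\varrho}|\psi_N| .
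$$
By (6), $M_N(2r_0)\le N^{3N}$.

Let $\delta=r_0N^{-2}$, so that $h/\delta=O(N^{-4})$. Take $\|x-x_*\|\le s\le2r_0-\delta$ and $|\zeta-\zeta_*|\le\varrho$. In $\mathcal R/E_N$, expand $\psi_N(V_i^N,\zeta)$ about $x$ to a fixed degree $d$. The sum over $i$ becomes
$$
\sum_{|\alpha|\le d}\frac{h^{|\alpha|}}{\alpha!}\,e^{-\vartheta z_N}\,\partial_\eta^\alpha\ell^N\;\partial_x^\alpha\psi_N+O\big(N^{C_2}(h/\delta)^{d+1}M_N(s+\delta)\big),
$$
where $C_2$ does not depend on $d$. Choose $d$ with $4(d+1)>C_2$. By (8) and Cauchy's estimate, each term with $\alpha\ne0$ is $O(N^{-4})M_N(s+\delta)$. Combining (7), (8) and (9), we obtain, uniformly in $s$,
$$
|H\psi_N-q_\infty|\le o(1)\big(1+M_N(s+\delta)\big). \tag{10}
$$

On the circle $|\zeta-\zeta_*|=\varrho$, the function $H$ is bounded away from zero. So (10) and the maximum principle in $\zeta$ give, for large $N$,
$$
M_N(s)\le C+\tfrac12M_N(s+\delta).
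$$
Iterating $N^2$ times from $s=r_0$ yields
$$
M_N(r_0)\le2C+2^{-N^2}N^{3N},
$$
which is bounded in $N$.

Now evaluate (10) with $s=0$ at $(x_*,\zeta_*)$, where $H$ vanishes. Letting $N\to\infty$ gives $q_\infty(x_*,\zeta_*,\xi_*)=0$, contrary to (9). This proves Theorem 3.2(b) for type II. ∎
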